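# Completeness Guarantees for Concept Autoencoders at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept autoencoder replaces one latent representation of a network by a reconstruction from concepts. We ask whether its completeness guarantees survive when autoencoders are inserted at $L$ layers simultaneously. With decoders fitted for reconstruction, the error can grow exponentially in $L$. We show that changing only the decoders removes the dependence on depth. For any encoders and a scalar output, there are decoders whose combined error on every input is at most 22 times the largest single-layer error on that input. These decoders preserve the concepts they receive, and the network need not be Lipschitz. For $N$ outputs, the optimal factor is $\Theta(N^{3/2})$ in the Euclidean norm at unrestricted depth, and $\Theta(\min\{N,L\})$ in the maximum norm. When only the model completeness errors of the layers are known, we give a bound on the fidelity error with the exact optimal constant at every depth.

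## 1 Introduction

Concept-based explanations replace the hidden state of a network by quantities that a person can inspect. Kůr et al. (2026) formalize this for a model $f=g\circ h$ through a *concept autoencoder* $A=(E,D)$ and its *induced concept autoencoder model* (ICAM) $f_A=g\circ D\circ E\circ h$. They distinguish three root mean squared errors:

- The *reconstruction error* RE compares $h$ with $D\circ E\circ h$.
- The *fidelity error* FE compares $f$ with $f_A$.
- The *model completeness error* MCE compares $f$ with the best head applied to $E\circ h$.

They prove $\mathrm{MCE}\le\mathrm{FE}\le\mathrm{Lip}(g)\,\mathrm{RE}$.

This analysis concerns one split of the network. To follow a computation from input to output, one inserts autoencoders at many splits. Each encoder then receives a state that earlier decoders have altered, and its own guarantee no longer applies. Completeness, however, is a property of the encoder alone. This suggests a question: *if the concepts at each layer are nearly complete, can they be decoded so that the network remains faithful with all the autoencoders in place?*

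We answer it using decoders that return the latent representation of an actual input with the given concepts. Let $f_{\mathbf A}$ be the network with all $L$ autoencoders inserted, and let $\rho(x)$ be the largest error in predicting $f(x)$ from the concepts of a single layer. For a scalar output, we construct decoders with
$$|f(x)-f_{\mathbf A}(x)|\le 22\,\rho(x)\qquad\text{for all }x,\text{ whatever the value of }L.$$

**Contributions.**

1. **A guarantee independent of depth.** We prove this bound, and its extension to $N$ outputs, for arbitrary layers and encoders (Theorem 1).
2. **A sharp guarantee from model completeness.** The squared fidelity error can be kept within $4\cos^2\frac{\pi}{2L+2}$ times the sum of the squared completeness errors. No decoders that preserve the concepts guarantee a smaller constant (Theorem 2).
3. **The optimal dependence on the number of outputs.** The factor in the first guarantee has order exactly $N^{3/2}$ in the Euclidean norm (Theorem 3). In the maximum norm, we determine its order for all $N$ and $L$ (Theorem 4).

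## 2 Proposed Framework

**Layered Model.** A *layered model* has latent spaces $\mathcal Z_1,\dots,\mathcal Z_L$, a map $h_1\colon\mathcal X\to\mathcal Z_1$, transitions $T_l\colon\mathcal Z_l\to\mathcal Z_{l+1}$, and a head $g\colon\mathcal Z_L\to\mathbb R^N$. We write $h_{l+1}=T_l\circ h_l$ and $f=g\circ h_L$.

**Stacked ICAM.** Layer $l$ carries an autoencoder $A_l=(E_l,D_l)$ with concept representation $C_l=E_l\circ h_l$. The level sets of $C_l$ are its *cells*. The *stacked ICAM* of $\mathbf A=(A_1,\dots,A_L)$ is
$$f_{\mathbf A}=g\circ (D_L\circ E_L)\circ T_{L-1}\circ\cdots\circ T_1\circ(D_1\circ E_1)\circ h_1 .$$

**Consistent Decoder.** The decoder $D_l$ is *consistent* if $E_l(D_l(v))=v$ for all $v\in C_l(\mathcal X)$. Without this condition, decoders could use the concept values of later layers as arbitrary labels for forwarding an answer.

**Exemplar Decoder.** An *exemplar decoder* selects an input $\xi_l(v)$ in each cell $\{C_l=v\}$ and sets $D_l(v)=h_l(\xi_l(v))$. It is consistent. With exemplar decoders, the stacked ICAM follows a *trajectory* of inputs:
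$$x_0=x,\qquad x_l=\xi_l(C_l(x_{l-1})),\qquad f_{\mathbf A}(x)=f(x_L).\tag{1}$$

**Errors.** For a distribution $p$ on $\mathcal X$, put
$$\mathrm{FE}(\mathbf A)^2=\mathbb E_p\|f-f_{\mathbf A}\|_2^2,\qquad \mathrm{MCE}_l^2=\inf_\eta\mathbb E_p\|f-\eta\circ C_l\|_2^2 .$$
Given heads $\eta_1,\dots,\eta_L$ and a norm on $\mathbb R^N$, the *worst-layer error* is
$$\rho(x)=\max_l\|f(x)-\eta_l(C_l(x))\| .$$
We write $\rho_2$ or $\rho_\infty$ to specify the norm. The heads are arbitrary. For example, $\eta_l\circ C_l$ may be the ICAM of an autoencoder already fitted at layer $l$.

## 3 Overview of Error Accumulation

Discovery methods usually fit each decoder to minimize reconstruction error. Such decoders can amplify one another's errors even when the network amplifies nothing.

**Example: $k$-means.** The encoder reports the nearest centroid, and the decoder returns that centroid. This decoder is consistent.

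**Proposition 1 (Optimal reconstruction does not compose).** *Let $L\ge2$, and let $h_1$, $g$, and all transitions be the identity on $\mathbb R$. There are a finitely supported distribution and globally optimal 2-means autoencoders $A_1,\dots,A_L$ with*
$$\mathrm{RE}(A_l)\le\sqrt L\quad\text{for all }l,\qquad \mathrm{FE}(\mathbf A)\ge2^{L-3}.$$

The proof is in Appendix A. For the same encoders, Theorem 2 below gives exemplar decoders with $\mathrm{FE}(\mathbf A)\le 2L$.

## 4 Completeness Guarantees

**Common Assumptions and Notation.** We take $\mathcal X$ finite, as it is for a dataset or for inputs of finite precision, and $p$ of full support. No bound depends on $|\mathcal X|$, the latent dimensions, or the number of concepts. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

### 4.1 Fidelity

Suppose each cell selects an input of smallest $\rho$. Every step of (1) then changes $f$ by at most $2\rho(x)$, so in any norm
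$$\|f(x)-f_{\mathbf A}(x)\|\le2L\rho(x).\tag{2}$$
Coordinating the selections across layers prevents these changes from accumulating.

**Theorem 1 (The worst layer controls fidelity).** *For every layered model, all encoders, and all heads, there are exemplar decoders such that*
$$\|f(x)-f_{\mathbf A}(x)\|_\infty\le(24N-2)\,\rho_\infty(x)\qquad\text{for all }x\in\mathcal X .$$
*In particular, $\|f(x)-f_{\mathbf A}(x)\|_2\le24N^{3/2}\rho_2(x)$.*

The proof is in Appendix B.1. It assigns each input an explicit rank computed from $f(x)$ and $\rho_\infty(x)$. Every cell of every layer selects an input of lowest rank.

The decoders do not depend on $p$. For a scalar output they therefore satisfy $\mathrm{FE}(\mathbf A)\le22\sqrt{\mathbb E_p\rho^2}$ for all distributions simultaneously. Suppose, for instance, that every layer satisfies $\mathbb E_p\exp\bigl((f-\eta_l\circ C_l)^2/\sigma^2\bigr)\le2$. Jensen's inequality then gives $\mathrm{FE}(\mathbf A)\le22\sigma\sqrt{\log(2L)}$.

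### 4.2 Model Completeness

The numbers $\mathrm{MCE}_l$ do not record which inputs each layer gets wrong. Depth does matter if different layers fail on different inputs.

To see this, take identity layers on $\{1,\dots,L\}\times\{\pm1\}$ with uniform $p$, and let $f$ be the sign. Let $E_l$ merge $(l,1)$ with $(l,-1)$ and distinguish all other inputs. Then $\mathrm{MCE}_l^2=1/L$, whereas all consistent decoders give $\mathrm{FE}(\mathbf A)^2=2$. A sum over layers is therefore unavoidable, and the next result identifies its optimal coefficient.

**Theorem 2 (Completeness controls fidelity).** *For every layered model, all encoders, and every $p$, there are exemplar decoders with*
$$\mathrm{FE}(\mathbf A)^2\le4\cos^2\!\Big(\frac{\pi}{2L+2}\Big)\sum_{l=1}^L\mathrm{MCE}_l^2 .\tag{3}$$
*The bound holds in expectation when the exemplars are drawn independently from $p$ conditioned on their cells. For each $L$, no smaller constant is valid for all $N$, even if arbitrary consistent decoders are allowed.*

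The proof is in Appendix B.2. Its upper bound builds on an inequality of Khabbazi Oskouei et al. (2019). Its lower bound shows that, in the worst case, jointly optimizing all decoders gains nothing over sampling them without looking at $f$.

### 4.3 Tightness

Let $K_2(N,L)$ be the least $K$ with the following property: for every model with $N$ outputs and $L$ layers, all encoders, and all heads, some consistent decoders satisfy $\|f(x)-f_{\mathbf A}(x)\|_2\le K\rho_2(x)$ for all $x$. Define $K_\infty(N,L)$ in the same way using the maximum norm.

The Euclidean bound in Theorem 1 comes from a direct comparison of norms, which costs a factor $\sqrt N$. This cost turns out to be necessary.

**Theorem 3 (Optimal Euclidean factor).** *For all $N\ge1$,*
$$c\,N^{3/2}\le\sup_LK_2(N,L)\le24\,N^{3/2}.$$

The maximum norm measures the largest error on any class score. In this norm we can also locate the depth at which accumulation stops.

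**Theorem 4 (Optimal factor at every depth).** *For all $N,L\ge1$,*
$$\tfrac19\min\{N,L\}\le K_\infty(N,L)\le24\min\{N,L\}.$$

The upper bounds follow from Theorem 1 and (2). The lower bounds are proved in Appendices B.3–B.5. Both use a model in which the sets of outputs reachable from nearby starting values are forced to be almost nested. For Theorem 3, we turn these sets into a map that stays near the identity and has rapidly decaying singular values. The map must cover a ball, so its Jacobian determinant cannot be small everywhere.

## 5 Related Work

**Completeness and Replacement Models.** Kůr et al. (2026) supply the single-layer definitions used here. Yeh et al. (2020) already optimize a decoder while keeping the encoder and the original head fixed. Circuit analyses use dictionaries at many layers and add error nodes to account for imperfect reconstruction (Marks et al., 2025). Bandyopadhyay and Ekbal (2026) certify sparse autoencoder proxies, and Ladner and Althoff (2026) verify replacement networks layer by layer. These certificates concern given replacements, whereas we determine what the best consistent decoders can guarantee. Rischel and Weichwald (2021) prove that errors of successive causal abstractions are subadditive, which gives one term per step. We know of no earlier guarantee for arbitrary encoders whose constant is independent of depth.

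**Resampling and Products of Projections.** The upper bound (3) for $L=1$ is the factor of two for posterior sampling (Blau and Michaeli, 2018). Resampling activations from inputs with the same interpretation also underlies causal scrubbing (Chan et al., 2022). With constant 4, inequality (3) is an analogue of the quantum union bound of Gao (2015). Our extremal model borrows its alternating signs from O'Donnell and Venkateswaran (2021). Their example concerns a fixed product of projections, while ours must defeat every choice of decoders. The constant $\cos\frac{\pi}{L+1}$ is familiar from nilpotent contractions (Haagerup and de la Harpe, 1992).

**Geometric Rounding.** At a single scale, our ranking adapts the covers by thickened faces of a cubical grid used in dimension theory (see Bell and Dranishnikov, 2008). A related construction gives a factor $O(N^{3/2})$ in geometric hashing (Czumaj et al., 2022). Vander Woude et al. (2023) show that a rounding with at most $k$ values on each unit ball has displacement $\Omega(N/\log(2k))$, in every norm. Our problem imposes no bound on the number of values. Its lower bounds come from nestedness, lose no logarithm, and have different orders in the two norms.

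## 6 Conclusion

Concepts that are nearly complete at each layer can be used at all layers together. With suitable decoders, the error on an input is controlled by its worst layer, and the optimal Euclidean factor is $\Theta(N^{3/2})$.

The guarantees concern outputs. The decoders are lookup tables, and the concepts seen at later layers belong to an exemplar with a similar prediction. The lower bounds use very large synthetic models and do not describe typical networks. We have not determined $K_2(N,L)$ at intermediate depths, nor the best factor relating $\mathrm{FE}(\mathbf A)$ to $\sqrt{\mathbb E_p\rho_2^2}$ when the decoders may depend on $p$.

**AI Use Statement.** This paper, including its proofs, was produced by an AI system.

**Reproducibility Statement.** The results are theoretical and are proved in the appendices. They rely on no experiments.

## A Proof of Proposition 1

We discretize a rescaled Student distribution with two degrees of freedom. Put $b_l=2^{l-1}$ and $q_l=1/(1+b_l^2)$ for $1\le l\le L$. Take the increasing atoms
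$$z_0=-1,\qquad z_l=\frac{2b_l^2-1}{3b_l}\quad(1\le l<L),\qquad z_L=b_L,$$
with masses determined by $p(z\ge z_l)=q_l$.

For $1\le l<L$ we have $(q_l-q_{l+1})z_l=q_lb_l-q_{l+1}b_{l+1}$. By telescoping, the cluster $\{z\ge z_l\}$ has mean $b_l$. The case $l=1$ shows that $p$ is centered, so the complementary cluster has mean $-1/b_l$. The variance between the two clusters is
$$q_lb_l^2+(1-q_l)/b_l^2=1,$$
independently of $l$. An optimal 2-means partition on the line is a threshold split, so all $L$ splits are optimal. Let $A_l$ use the $l$-th split. Since $0<z_l\le b_l$ for $l\ge1$,
$$\mathrm{RE}(A_l)^2=\mathbb Ez^2-1\le\tfrac12+\sum_jq_jb_j^2-1\le L .$$

The decision threshold of $A_l$ is $(b_l-1/b_l)/2$. It equals $0$ for $l=1$ and is below $b_{l-1}$ for $l>1$. The input $z_1=1/3$, of mass $3/10$, is therefore sent successively to $b_1,\dots,b_L$. Hence $\mathrm{FE}(\mathbf A)\ge\sqrt{3/10}\,(2^{L-1}-1/3)\ge2^{L-3}$. ∎

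## B Proofs for Section 4

In all lower bounds, $\mathcal Z_l=\mathcal X$, the maps $h_1$ and $T_l$ are identities, and $g=f$. Every consistent decoder is then an exemplar decoder. Inputs and concept values may be represented by one-hot vectors.

### B.1 Proof of Theorem 1

**The ranking.** Write $\rho=\rho_\infty$. Let the *scale* $s(x)$ be the smallest number $2^k\ge2\rho(x)$ with $k\in\mathbb Z$, or $0$ if $\rho(x)=0$. Thus $s(x)\le4\rho(x)$. If $x$ and $x'$ share a cell, comparison with their common head value gives
$$\|f(x)-f(x')\|_\infty\le\rho(x)+\rho(x')\le\tfrac12\bigl(s(x)+s(x')\bigr).\tag{4}$$

For $s(x)>0$, define
$$a_i(x)=\lfloor f_i(x)/s(x)\rfloor,\qquad \phi_i(x)=\operatorname{dist}(a_i(x),2N\mathbb Z)\in\{0,\dots,N\}.$$
The $N$ numbers $\phi_i(x)$ miss at least one element of $\{0,\dots,N\}$. Let $j(x)$ be the smallest missing element, and put $j(x)=0$ if $s(x)=0$. In every cell, select an input minimizing $(s,j)$ lexicographically. This rank is nonincreasing along every trajectory.

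**Movement at one scale.** Consider consecutive inputs of a trajectory with the same scale $s>0$. Along them $j$ is nonincreasing. By (4), each $a_i$, and hence each $\phi_i$, changes by at most one per step.

Fix a coordinate $i$. Call it *high* when $\phi_i>j$ and *low* when $\phi_i<j$. Equality never occurs. A high coordinate stays high, because after a step
$$\phi_i'\ge\phi_i-1\ge j\ge j'\qquad\text{and}\qquad\phi_i'\ne j'.$$
While the coordinate is low, $a_i$ avoids the odd multiples of $N$. While it is high, $a_i$ avoids the even multiples.

If the coordinate starts high, $a_i$ therefore moves by at most $2N-2$. If it starts low, translate by a multiple of $2N$ so that $|a_i|\le N-1$ throughout the low phase. Its first high value, if any, satisfies $|a_i|\le N$, and all later values satisfy $|a_i|\le2N-1$. In both cases $a_i$ moves by at most $3N-2$. The net change of $f_i$ at scale $s$ is thus at most $(3N-1)s$.

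**Summing over scales.** By (4), a step from scale $s$ to a smaller scale has length at most $3s/4$, and steps at scale zero have length zero. The distinct positive scales on the trajectory of $x$ sum to at most $2s(x)\le8\rho(x)$. Therefore
$$\|f(x)-f(x_L)\|_\infty\le\bigl(3N-1+\tfrac34\bigr)\cdot8\rho(x)=(24N-2)\rho(x).$$
The Euclidean bound follows from $\|\cdot\|_2\le\sqrt N\|\cdot\|_\infty$ and $\rho_\infty\le\rho_2$. ∎

For infinite $\mathcal X$, the same pointwise argument applies with $\rho$ replaced by $\max\{\rho,\delta\}$ for any $\delta>0$, since the ranks are then well ordered.

### B.2 Proof of Theorem 2

Put $\theta=\pi/(L+1)$ and $\sigma_l=\sin(l\theta)$. Then $\sigma_0=\sigma_{L+1}=0$ and $\sigma_{l-1}+\sigma_{l+1}=2\sigma_l\cos\theta$. The constant in (3) equals $2+2\cos\theta$.

**Upper bound.** Work in $L^2(p;\mathbb R^N)$. Let $\Pi_l$ be conditional expectation given $C_l$, which is an orthogonal projection. Put $r_l=f-\Pi_lf$ and $\varepsilon_l=\|r_l\|=\mathrm{MCE}_l$.

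With independently sampled exemplars and $x_0\sim p$, the trajectory is a Markov chain with transition operators $\Pi_l$, and every $x_l$ has law $p$. Set $w_0=0$ and $w_l=f-\Pi_l\cdots\Pi_1f$. Expanding the square gives
$$\mathbb E\,\mathrm{FE}(\mathbf A)^2=2\langle f,w_L\rangle .$$

Let $s_l=\|(I-\Pi_l)w_{l-1}\|$, so that $s_1=0$. The orthogonal decomposition $w_l=r_l+\Pi_lw_{l-1}$ yields
$$\langle f,w_l\rangle=\varepsilon_l^2+\langle f-r_l,w_{l-1}\rangle\le\langle f,w_{l-1}\rangle+\varepsilon_l^2+\varepsilon_ls_l\tag{5}$$
and $\varepsilon_l^2\le\|w_l\|^2=\|w_{l-1}\|^2+\varepsilon_l^2-s_l^2$. Telescoping the last identity recovers the inequality of Khabbazi Oskouei et al. (2019),
$$\sum_{j\le l}s_j^2\le\sum_{j<l}\varepsilon_j^2\qquad(1\le l\le L).$$

The ratios $\kappa_l=\sigma_l/\sigma_{l-1}$, $2\le l\le L$, are positive and decreasing. Summation by parts therefore gives $\sum_{l\ge2}\kappa_ls_l^2\le\sum_{l\ge2}\kappa_l\varepsilon_{l-1}^2$. Consequently,
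$$2\sum_l\varepsilon_ls_l\le\sum_{l\ge2}\Big(\kappa_ls_l^2+\frac{\varepsilon_l^2}{\kappa_l}\Big)\le\sum_l\frac{\sigma_{l+1}+\sigma_{l-1}}{\sigma_l}\,\varepsilon_l^2=2\cos\theta\sum_l\varepsilon_l^2 .$$
Summing (5) proves (3) in expectation, and hence for some choice of exemplars.

**Lower bound.** Fix $\delta>0$ and positive integers $a_1,\dots,a_L$, with $a_0=a_{L+1}=0$. Choose integers $1=n_0,n_1,\dots,n_L=m$, each dividing the next, such that
$$(n_1\cdots n_{l-1})\,\frac{n_{l-1}}{n_l}\le\frac\delta L\qquad(1\le l\le L).$$
Partition $\{1,\dots,m\}$ into consecutive blocks of size $n_l$, and let $B_l(u)$ be the block containing $u$. On $\mathcal X=\mathbb Z_M^m\times\{1,\dots,m\}$ with uniform $p$, define
$$E_l(y,u)=\bigl(y-(-1)^la_le_u,\;B_l(u)\bigr),\qquad f(y,u)=\iota(y)\in\mathbb R^{2m}.$$
Here $e_u$ is a standard basis vector, and $\iota$ places each coordinate on a circle of circumference $M$. Applying $\iota$ to the first component of $E_l$ shows that $\mathrm{MCE}_l\le a_l$.

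Fix any consistent decoders and write $x_l=(y_l,u_l)$. Consistency gives $y_l-y_{l-1}=(-1)^la_l(e_{u_l}-e_{u_{l-1}})$, so
$$y_L-y_0=\sum_{l=0}^L(-1)^l(a_l+a_{l+1})\,e_{u_l}.\tag{6}$$

Call step $l$ *bad* if $B_{l-1}(u_l)=B_{l-1}(u_{l-1})$. A cell of layer $l$ has $n_l$ points, one for each index in its block. Its exemplar is fixed, so exactly $n_{l-1}$ of these points lead to a bad step. The map $x_0\mapsto x_{l-1}$ is at most $(n_1\cdots n_{l-1})$-to-one. Step $l$ is therefore bad with probability at most $\delta/L$.

The indices $u_0,\dots,u_{l-1}$ all lie in $B_{l-1}(u_{l-1})$. If no step is bad, then $u_0,\dots,u_L$ are distinct and the terms of (6) are orthogonal. As $M\to\infty$, chords of bounded arcs approach the arc lengths uniformly. For large $M$, all consistent decoders thus satisfy
$$\mathrm{FE}(\mathbf A)^2\ge(1-2\delta)\sum_{l=0}^L(a_l+a_{l+1})^2 .$$
Finally, $\sum_{l=0}^L(\sigma_l+\sigma_{l+1})^2=(2+2\cos\theta)\sum_l\sigma_l^2$. Let the direction of $(a_l)$ approach that of $(\sigma_l)$, and let $\delta\to0$. ∎

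### B.3 A Model for Theorems 3 and 4

Fix a norm on $\mathbb R^N$. Call a nonempty set *small* if it lies in a closed ball of radius $1/2$.

**Lemma 1 (Reachable outputs).** *For every finite nonempty $G\subset\mathbb R^N$ and every $L$, there are a model, encoders, and heads with $\rho\le1/2$ such that the following holds. Any consistent decoders determine sets*
$$\{y\}=U_0(y)\subseteq U_1(y)\subseteq\dots\subseteq U_L(y)\subseteq G\qquad(y\in G)$$
*with two properties:*

1. *$U_L(y)=\{f_{\mathbf A}(x):f(x)=y\}$.*
2. *For every $t<L$ and every small $Q\subseteq G$, some $y\in Q$ satisfies $U_t(y)\subseteq U_{t+1}(y')$ for all $y'\in Q$.*

*Proof.* Put $X_0=G$ and $f(y)=y$. Define recursively
$$X_{t+1}=\{(x,S):x\in S\subseteq X_t,\ f(S)\text{ is small}\},\qquad f(x,S)=f(x).$$
Take $\mathcal X=X_L$, so that an input is a tuple $(y,S_1,\dots,S_L)$. Every element of $X_t$ extends to an input by appending singletons. Encoder $l$ returns $S_{L+1-l}$. Its head returns the center of a ball of radius $1/2$ containing $f(S_{L+1-l})$. Hence $\rho\le1/2$.

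Fix consistent decoders, and let $F_t$ be the output when only the last $t$ autoencoders are inserted. By induction, $F_t$ depends only on the truncation of the input to $X_t$. Indeed, $F_0=f$ and
$$F_{t+1}(x,S)=F_t(w_t(S)),$$
where $w_t(S)$ is the truncation to $X_t$ of the exemplar chosen for $S$. Consistency gives $w_t(S)\in S$.

Set $U_t(y)=\{F_t(x):x\in X_t,\ f(x)=y\}$. Property 1 is immediate, and taking $S=\{x\}$ shows that $U_t(y)\subseteq U_{t+1}(y)$.

Suppose property 2 fails. For each $y\in Q$, choose $x_y\in X_t$ with $f(x_y)=y$ and $F_t(x_y)\notin\bigcap_{y'\in Q}U_{t+1}(y')$. Put $S=\{x_y:y\in Q\}$. For every $y'\in Q$,
$$F_t(w_t(S))=F_{t+1}(x_{y'},S)\in U_{t+1}(y').$$
Since $w_t(S)$ is one of the $x_y$, this is a contradiction. ∎

### B.4 Proof of Theorem 3

In this subsection, $|\cdot|$ is the Euclidean norm.

**Lemma 2 (Locally nested sets are large).** *Let $R>0$, let $B$ be the closed ball of radius $2R+1$ about the origin, and let $G$ be a finite $1/8$-net of $B$. Suppose each $y\in G$ belongs to a finite set $U(y)$ contained in the open ball of radius $R$ about $y$. Suppose also that one of $U(y),U(y')$ contains the other whenever $|y-y'|\le1$. Then $R\ge c_0N^{3/2}$.*

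*Proof.* **Step 1: Centers.** Let $o(y)$ and $r(y)<R$ be the center and radius of the smallest ball containing $U(y)$. Put $u(y)=r(y)^2/R^2\in[0,1)$.

The center $o(y)$ is a convex combination of points of $U(y)$ at distance exactly $r(y)$ from it. If $U(y)\subseteq U(y')$, averaging their squared distances to $o(y')$ gives $r(y)^2+|o(y)-o(y')|^2\le r(y')^2$. Therefore
$$|o(y)-o(y')|\le R\,|u(y)-u(y')|^{1/2}\qquad\text{whenever }|y-y'|\le1.\tag{7}$$

**Step 2: Interpolation.** Form the tree of half-open dyadic intervals $I\subseteq[0,1)$ that contain a value of $u$. An interval at depth $m$ has length $2^{-m}$. Stop at a depth where each interval contains only one value. For $z\in B$, put
$$d_I(z)=\min\{|z-y|:y\in G,\ u(y)\in I\},\qquad \delta_m=c_1\min\{2^m/N,\;N/2^m\}^{1/4}.$$
The sum of the $\delta_m$ is bounded by two geometric series, so an absolute $c_1$ ensures $\sum_m\delta_m\le1/8$.

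Given $z$, descend the tree at random from its root. At an interval with one child, move to that child. At an interval $I$ of depth $m$ with children $I_0,I_1$, move to $I_1$ with probability $q_I(z)$, defined by clipping
$$\frac12+\frac{d_{I_0}(z)-d_{I_1}(z)}{2\delta_m}$$
to $[0,1]$. The function $q_I$ is $1/\delta_m$-Lipschitz. Let $P_I(z)$ be the probability of reaching $I$.

Since $d_I=\min\{d_{I_0},d_{I_1}\}$, a step of positive probability from depth $m$ increases $d_I(z)$ by at most $\delta_m$. At the root this distance is at most $1/8$. Thus $P_I(z)>0$ implies $d_I(z)\le1/4$.

For a leaf $J$ with $d_J(z)<1/2$, set $o_J(z)=o(y)$ for any $y$ with $u(y)\in J$ and $|y-z|<1/2$. By (7), this is well defined and locally constant on $\{d_J<1/2\}$. Hence
$$\Phi(z)=\sum_{\text{leaves }J:\ P_J(z)>0}P_J(z)\,o_J(z)$$
is locally Lipschitz on $B$. Since $|o(y)-y|\le R$, it satisfies $|\Phi(z)-z|\le R+1/2$.

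**Step 3: The Jacobian.** Fix an interior point $z$ at which every $q_I$ is differentiable. Almost every point has this property. Near $z$, the map $\Phi$ is a polynomial in the $q_I$ that is affine in each of them. The product rule gives
$$\nabla\Phi=\sum_IP_I\,(\Phi_{I_1}-\Phi_{I_0})\,(\nabla q_I)^{\top},$$
where $\Phi_{I'}$ is the mean of $o_J$ given that the descent reaches $I'$. The sum runs over intervals with two children, $P_I>0$, and $0<q_I<1$. Other terms vanish, because $\nabla q_I=0$ wherever $q_I\in\{0,1\}$.

For an interval in the sum, $\Phi_{I_0}$ and $\Phi_{I_1}$ are averages of centers $o(y)$ with $u(y)\in I$ and $|y-z|<1/2$. If $I$ has depth $m$, they differ by at most $R2^{-m/2}$, by (7). There are at most $2^m$ intervals at this depth, and their probabilities sum to at most one. Grouping by depth gives
$$\nabla\Phi=\sum_mW_m,\qquad\operatorname{rank}W_m\le2^m,\qquad\|W_m\|_*\le R\,2^{-m/2}/\delta_m,$$
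where $\|\cdot\|_*$ is the sum of the singular values.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the singular values of $\nabla\Phi$. For $1\le j\le N$, take the largest $k$ with $2^k-1\le j/2$, so that $2^k>j/4$. The matrix $\sum_{m<k}W_m$ has rank at most $j/2$. Hence $\lambda_j$ is at most the $\lceil j/2\rceil$-th singular value of $\sum_{m\ge k}W_m$, and
$$\lambda_j\le\frac2j\sum_{m\ge k}\|W_m\|_*\le\frac{2R}{c_1j}\sum_{m\ge k}\bigl(N^{-1/4}2^{-m/4}+N^{1/4}2^{-3m/4}\bigr)\le c_2R\,N^{1/4}j^{-7/4}.$$
The last step uses $2^k>j/4$ and $j\le N$. Multiplying over $j$ and using $N!\ge(N/e)^N$ gives
$$|\det\nabla\Phi|\le\bigl(c_3R\,N^{-3/2}\bigr)^N\qquad\text{almost everywhere.}$$

**Step 4: Volume.** If $|a|\le R+1/2$, the continuous map $z\mapsto a+z-\Phi(z)$ sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(z)=a$. Thus $\Phi(B)\supseteq\frac12B$. By the area formula,
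$$2^{-N}\operatorname{vol}B\le\int_B|\det\nabla\Phi|\le\bigl(c_3R\,N^{-3/2}\bigr)^N\operatorname{vol}B .$$
This proves the lemma with $c_0=1/(2c_3)$. ∎

To prove the theorem, take $R=c_0N^{3/2}/2$ and a net $G$ as in Lemma 2. Apply Lemma 1 with $L=|G|^2$. Suppose some consistent decoders have error less than $R$ on every input.

The integer $\sum_y|U_t(y)|$ is positive, nondecreasing in $t$, and at most $|G|^2$. Hence there is $t<L$ with $U_t(y)=U_{t+1}(y)$ for all $y$. Property 2, applied to pairs, shows that $U_t(y)$ and $U_t(y')$ are nested whenever $|y-y'|\le1$. By property 1, $U_t(y)$ lies in the open ball of radius $R$ about $y$. This contradicts Lemma 2.

Some input therefore has error at least $R$, while $\rho_2\le1/2$. Thus $K_2(N,L)\ge2R=c_0N^{3/2}$. ∎

### B.5 Proof of Theorem 4

Let $n=\min\{N,L\}$ and $R=\max\{1,\lfloor n/9\rfloor\}$. Apply Lemma 1 in the maximum norm with $G=\{0,\dots,R\}^N$. It suffices to show that all consistent decoders have error at least $R$ on some input, since then $K_\infty(N,L)\ge2R\ge n/9$.

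For $R=1$, this follows from property 2 with $t=0$ and two adjacent grid points. Otherwise $R\le n/9$. Suppose in this case that all errors are less than $R$.

**Arrival times.** Let $\beta_t(y)$ be the set of coordinates $i$ such that some $w\in U_t(y)$ has $w_i=R$. Let $\tau_i(y)$ be the first $t$ with $i\in\beta_t(y)$, or $L+1$ if there is none. Then $\tau_i(y)=0$ if $y_i=R$, and $\tau_i(y)=L+1$ if $y_i=0$.

For $z\in[0,R]^N$, define
$$\omega_y(z)=(L+1)\max\{0,\,2\|z-y\|_\infty-1\},\qquad\Psi_i(z)=\min_{y\in G}\max\{\tau_i(y),\omega_y(z)\}.$$
The function $\Psi_i$ is continuous. It vanishes on the face $z_i=R$, as a nearest grid point shows. It is at least $L+1$ on the face $z_i=0$, where each $y$ has either $y_i=0$ or $\|z-y\|_\infty\ge1$. By the Poincaré–Miranda theorem, $\Psi$ attains every value in $[0,L+1]^N$. In particular, with $q=\lceil L/2\rceil$, it attains all $(q+1)^N$ *targets* in $\{0,2,\dots,2q\}^N$.

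**Targets in one cube.** Fix a unit grid cube with vertex set $Q$ and an even $t$ with $0\le t\le2q-2$. Note that $t<L$. Applying property 2 repeatedly to the remaining vertices orders $Q$ as $y^1,y^2,\dots$ so that
$$H_{t,b}:=\bigcup_{k\le b}\beta_t(y^k)\subseteq\beta_{t+1}(y^b)\qquad\text{for all }b.$$

Suppose a point $z$ in this cube attains the target $a$. The set $Y=\{y\in G:\omega_y(z)\le t\}$ is nonempty. It lies in $Q$, since its points are at distance less than one from $z$. Let $y^b$ be its last element. Then
$$\{i:a_i\le t\}=\bigcup_{y\in Y}\beta_t(y)\subseteq H_{t,b}\subseteq\beta_{t+1}(y^b)\subseteq\{i:a_i\le t+1\}.$$
The two outer sets coincide because $t$ and all $a_i$ are even. Thus $\{i:a_i\le t\}$ belongs to the chain $(H_{t,b})_b$ and is determined by its size.

These sizes, for the $q$ values of $t$, determine $a$. They form a nondecreasing sequence in $\{0,\dots,N\}$. The cube therefore attains at most $\binom{N+q}{N}$ targets.

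**Counting.** There are $R^N$ cubes, so
$$(q+1)^N\le R^N\binom{N+q}{N}\le\Big(\frac{eR(N+q)}{N}\Big)^N .$$
Using $q\ge L/2$, we obtain
$$R\ge\frac{Nq}{e(N+q)}\ge\frac{NL}{e(2N+L)}\ge\frac{n}{3e}>\frac n9,$$
a contradiction. ∎
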